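# STABILITY IN $\mathbf{P}_0$ LINEAR COMPLEMENTARITY PROBLEMS WITHOUT DEGREE THEORY

Claude

*Autonomous unpublished manuscript*

In this note, we give a short proof of the theorem of Gowda 1993 that a solution of a linear complementarity problem with a $\mathbf{P}_0$-matrix is stable if and only if it is isolated. The proof consists of one application of Brouwer's fixed point theorem and a comparison of signs in one coordinate. It uses no degree theory, no regularization, and no existence or uniqueness theorem for complementarity problems. We also show that Brouwer's theorem can be recovered from the stability theorem by an elementary argument.

**1. Introduction.** For $M \in R^{n\times n}$ and $q \in R^n$, the linear complementarity problem LCP$(M,q)$ asks for an $x \in R^n$ with

$$x \geqslant 0, \qquad Mx+q \geqslant 0, \qquad x^T(Mx+q)=0. \tag{1}$$

Cottle, Pang and Stone 1992 is a general reference. The matrix $M$ is a $\mathbf{P}_0$*-matrix* if none of its principal minors is negative. The main stability result of Gowda (1993, Theorem 1) states that, for such a matrix, an isolated solution of (1) is stable: every problem with nearby data has a nearby solution. (The precise definition is in §3.) The solution may be degenerate, and the perturbed matrix need not be a $\mathbf{P}_0$-matrix.

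The earlier proofs known to us all use topological degree. Gowda replaces $(M,q)$ by $(M+tI,\,q-tx^*)$, where $x^*$ is the given solution and $t>0$ is small. The new matrix has positive principal minors, so $x^*$ is the only solution of the new problem. He computes the index of $x^*$ there and transfers it, by the invariance of degree, to $(M,q)$ and then to all nearby data. The argument is brief, but it rests on the construction and properties of the degree, on the uniqueness theorem for $\mathbf{P}$-matrices, and on an index computation that needs a further fact when $x^*$ is degenerate (see Remark 1 in §3). Facchinei 1998 treats nonlinear $\mathbf{P}_0$ problems by degree theory and the mountain pass theorem. Gowda and Sznajder 1999 and Ravindran and Gowda 2000 work with weakly univalent maps, whose theory depends on the degree of a continuous injection; see also Facchinei and Pang (2003, §3.6).

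Our proof works directly with the residual $F(x)=\min\{x,Mx+q\}$. If stability fails, Brouwer's theorem produces a point $x\neq x^*$ at which $F(x)$ is a negative multiple of $x-x^*$. The $\mathbf{P}_0$ property forbids this. No index is computed, and degenerate solutions need no separate treatment. Brouwer's theorem is the only result quoted without proof, and §4 shows that any proof of the stability theorem also proves Brouwer's theorem, up to an elementary step.

The ingredients are known, and our contribution is only to combine them into a direct proof. The sign property of $\mathbf{P}_0$-matrices is due to Fiedler and Pták 1966. That the residual inherits this property is familiar from the study of $\mathbf{P}_0$-functions; see Gowda and Tawhid 1999 and Ravindran and Gowda 2000. Applying Brouwer's theorem to a normalized vector field is a textbook way of finding zeros under a boundary condition of Poincaré–Bohl or Leray–Schauder type (for such conditions, see Ortega and Rheinboldt 1970, Chapter 6). Fixed point proofs of existence in complementarity theory appear already in Eaves 1971 and Karamardian 1972. In §4 we use an idea of McLennan and Tourky 2005.

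Our notation is as follows. Vectors carry the Euclidean norm, matrices carry the induced norm, and $B$ is the closed unit ball. The solution set of (1) is SOL$(M,q)$. The componentwise minimum of $x$ and $y$ is $x\wedge y$. For an index set $S$, we write $u_S$ and $M_{SS}$ for the corresponding subvector and principal submatrix. The empty matrix has determinant one.

**2. Preliminaries.** Two real numbers have minimum zero exactly when both are nonnegative and one of them vanishes. Hence SOL$(M,q)$ is the zero set of

$$F(x) := x\wedge(Mx+q). \tag{2}$$

The right-hand side is jointly continuous in $(x,M,q)$. We need two further facts.

BROUWER'S THEOREM. *Every continuous map of a closed Euclidean ball into itself has a fixed point.*

LEMMA 1 (FIEDLER AND PTÁK 1966). *If $M$ is a $\mathbf{P}_0$-matrix and $u\neq 0$, then there is an index $i$ with $u_i\neq 0$ and $u_i(Mu)_i\geqslant 0$.*

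PROOF. Suppose not. Then $d_i:=-(Mu)_i/u_i$ is positive for every $i$ in $S:=\{i: u_i\neq 0\}$. With $D:=\operatorname{diag}(d_i)_{i\in S}$ we have $(M_{SS}+D)u_S=0$, so $M_{SS}+D$ is singular. But multilinearity of the determinant gives

$$\det(M_{SS}+D)=\sum_{T\subseteq S}\det M_{TT}\prod_{i\in S\setminus T}d_i\;\geqslant\;\prod_{i\in S}d_i>0. \qquad \square$$

**3. Stability of an isolated solution.** Following Ha 1985 and Gowda 1993, we call $x^*\in\mathrm{SOL}(M,q)$ *stable* if it is isolated in SOL$(M,q)$ and, for each $\epsilon>0$, there is a $\delta>0$ such that

$$\|M'-M\|+\|q'-q\|<\delta \quad\Longrightarrow\quad \mathrm{SOL}(M',q')\cap(x^*+\epsilon B)\neq\varnothing. \tag{3}$$

Here $M'\in R^{n\times n}$ and $q'\in R^n$ are otherwise arbitrary.

THEOREM 1 (GOWDA 1993). *For a $\mathbf{P}_0$-matrix $M$ and any vector $q$, a solution $x^*$ of LCP$(M,q)$ is stable if and only if it is isolated.*

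PROOF. A stable solution is isolated by definition. Conversely, let $x^*$ be isolated. In proving (3) we may take $\epsilon$ so small that $x^*$ is the only zero of $F$ in $x^*+\epsilon B$.

If no $\delta$ works, there are data $(M_k,q_k)\to(M,q)$ such that $F^k(x):=x\wedge(M_kx+q_k)$ has no zero in $x^*+\epsilon B$. By Brouwer's theorem, the continuous map

$$u\mapsto-\epsilon\,\frac{F^k(x^*+u)}{\|F^k(x^*+u)\|}$$

of $\epsilon B$ into itself has a fixed point $u^k$, necessarily of norm $\epsilon$. A subsequence of $(u^k)$ converges to some $u$ of norm $\epsilon$. By the choice of $\epsilon$ we have $F(x^*+u)\neq0$, so the fixed point equation becomes, in the limit,

$$F(x^*+u)=-\lambda u, \qquad \lambda:=\|F(x^*+u)\|/\epsilon>0. \tag{4}$$

Choose $i$ for this $u$ as in Lemma 1, and compare

$$F_i(x^*+u)=\min\{x_i^*+u_i,\ (Mx^*+q)_i+(Mu)_i\}$$

with $\min\{x_i^*,(Mx^*+q)_i\}=0$. If $u_i>0$, the increments $u_i$ and $(Mu)_i$ are both nonnegative, so $F_i(x^*+u)\geqslant0$. If $u_i<0$, they are both nonpositive, so $F_i(x^*+u)\leqslant0$. In either case

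$$u_iF_i(x^*+u)\geqslant0, \tag{5}$$

whereas (4) gives $u_iF_i(x^*+u)=-\lambda u_i^2<0$. This contradiction proves the theorem. □

The usual consequence for the size of the solution set needs no additional tools. The first assertion below is known (see Facchinei 1998). The second is Theorem 2 of Gowda 1993, who credits it to Cottle and Guu; we adapt his perturbation argument.

COROLLARY 1. *If $M$ is a $\mathbf{P}_0$-matrix, an isolated solution of LCP$(M,q)$ is its only solution. In particular,* SOL$(M,q)$ *is empty, a singleton, or infinite.*

PROOF. Let $x^*$ be an isolated solution and $y$ any solution, and put $w:=My+q$. Suppose that $z$ solves LCP$(M+tI,\,q-ty)$ with $t>0$, and put $u:=z-y$. Then $w':=(M+tI)z+q-ty=w+Mu+tu$, and complementarity gives

$$u_i(Mu)_i+tu_i^2=(z_i-y_i)(w_i'-w_i)=-z_iw_i-y_iw_i'\leqslant0$$

for every $i$. Lemma 1 forces $u=0$. Thus the perturbed problem has no solution other than $y$. Letting $t\to0$ and using Theorem 1, we get $y\in x^*+\epsilon B$ for every $\epsilon>0$, so $y=x^*$. The second assertion follows because every point of a finite set is isolated. □

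REMARKS. (1) Gowda's proof also shows that the index of $F$ at $x^*$ is one. It evaluates the index of the regularized problem by the formula for nondegenerate solutions, that is, those with $x^*+Mx^*+q>0$. The regularization leaves $Mx^*+q$ unchanged, however, so a degenerate solution stays degenerate. In that case one must add the known fact, quoted elsewhere in his paper, that a $\mathbf{P}$-matrix has degree one.

A reader who wants the index can obtain it from (5), whose derivation applies to every $u\neq0$ with $i$ as in Lemma 1. Together with the choice of $\epsilon$, it shows that $sF(x^*+u)+(1-s)u\neq0$ for $\|u\|=\epsilon$ and $0\leqslant s\leqslant1$. Homotopy invariance then gives index one.

(2) The proof of Theorem 1 also yields the known nonlinear version (compare Facchinei 1998 and Ravindran and Gowda 2000). Let $f:R^n\to R^n$ be a continuous $\mathbf{P}_0$*-function*, meaning that for $x\neq y$ there is an $i$ with $x_i\neq y_i$ and $(x_i-y_i)(f_i(x)-f_i(y))\geqslant0$. Let $x^*$ be an isolated zero of $x\wedge f(x)$, and let $\epsilon>0$. Then $x\wedge g(x)$ has a zero in $x^*+\epsilon B$ for every continuous $g$ sufficiently close to $f$ in the supremum norm on that ball. To see this, replace $M_kx+q_k$ in the proof by functions $g_k$ converging uniformly to $f$ on the ball, and use the definition of a $\mathbf{P}_0$-function in place of Lemma 1.

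**4. Recovering Brouwer's theorem.** Nothing in this section is needed for the proof above. Its purpose is to show that the one theorem we quoted is already implicit in a very special case of Theorem 1.

Let $e\in R^n$ be the vector of ones and let $E:=ee^T$. Each principal minor of $E$ is zero or one, and SOL$(E,0)=\{0\}$ because $x^TEx=(e^Tx)^2$. Theorem 1 therefore includes the statement

$$\text{for every } n, \text{ the zero vector is a stable solution of LCP}(E,0). \tag{6}$$

The following deduction joins the standard LCP formulation of a symmetric bimatrix game to the imitation game construction of McLennan and Tourky 2005.

PROOF OF BROUWER'S THEOREM FROM (6). Let $C$ be a closed Euclidean ball and $h:C\to C$ a continuous map. Fix $\eta>0$, and choose $y^1,\dots,y^n\in C$ so that each point of $C$ is within $\eta$ of one of them. Define $A\in R^{n\times n}$ by $A_{ij}:=\|y^i-h(y^j)\|^2$.

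By (6), LCP$(E+tA,\,-te)$ has a solution $x$ for some $t>0$, and $x\neq0$ because $-te<0$. The vector $(e^Tx-t)e+tAx$ is nonnegative and vanishes on the support of $x$. Hence, with $p:=x/e^Tx$, every index $i$ with $p_i>0$ minimizes $(Ap)_i$.

Put $z:=\sum_jp_jh(y^j)\in C$. Expanding the squares gives

$$(Ap)_i=\|y^i-z\|^2+\sum_jp_j\|z-h(y^j)\|^2,$$

and the last sum does not depend on $i$. So whenever $p_i>0$, the point $y^i$ is nearest to $z$ among $y^1,\dots,y^n$, and $\|y^i-z\|\leqslant\eta$. Consequently,

$$\|z-h(z)\|\leqslant\sum_ip_i\|h(y^i)-h(z)\|\leqslant\sup\{\|h(a)-h(b)\|: a,b\in C,\ \|a-b\|\leqslant\eta\}.$$

By uniform continuity, the right-hand side tends to zero with $\eta$. The continuous function $\|z-h(z)\|$ thus has infimum zero on the compact set $C$, and any minimizer is a fixed point of $h$. □

**5. Concluding remarks.** We have derived the stability of isolated solutions for $\mathbf{P}_0$-matrices from Brouwer's theorem and the sign inequality (5). By Remark 1, that inequality forces the index to be one. The argument as it stands therefore does not reach stable solutions of index $-1$, which can occur outside the class $\mathbf{P}_0$ and which degree theory does detect. Nor have we addressed the second part of Gowda 1993, on solution counts and Lipschitzian solution maps for $\mathbf{N}$-matrices and almost $\mathbf{N}$-matrices.
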